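# The Size Of The Free Lunch For Noise Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The No Free Lunch theorem for additive noise lets the bound $C$ on the target function grow after the data have been seen. We fix $C$ first and ask how little $l$ data points can reveal about the noise, over all priors on the target. We construct a prior, nearly flat in the cumulants of the target values, that hides all noise distributions with a given exponential tail from a number of data points exponential in $C$. No prior can do so for superexponentially many. For two finitely supported noise distributions that first differ in the $k$th moment, the least possible total variation distance between the laws of the data has order $C^{-1}\min\{1,\log(2l)/C\}^{k-1}$. For the variance we find the sharp constant.

**Keywords:** No Free Lunch, Noise Prediction, Least Informative Prior, Cumulants.

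**How much data does it take to notice the noise?**

| Prior on targets with values in $[-C,C]$ | Data points needed |
|---|---|
| Uniform | $O(C)$ |
| Any prior with independent values | $O(C^4)$ |
| Least informative | $e^{\Theta(C)}$ |

Table 1: *The noise is $\pm1$ with probability $p/2$ each, and $0$ otherwise. The prior on $p$ is uniform on $[0,1]$, and the posterior is required to move substantially.*

## 1 Introduction

No Free Lunch (NFL) theorems exhibit priors under which data are useless, for learning (Wolpert, 1996) and for noise prediction (Magdon-Ismail, 2000). In the second case the prior on the target function is uniform. For cyclic noise, the posterior on the noise distribution then equals its prior. For additive noise and targets in $[-C,C]$, this holds in the limit where the data set is fixed and $C\to\infty$.

A neighboring literature estimates a Gaussian noise level when the signal is unknown (Matias, 2002), (Butucea & Matias, 2005). For bounded signals and $l$ observations, the minimax error has order $\log\log l/\log l$ (Kotekal, 2024). Those lower bounds give each noise level its own signal distribution, whereas NFL requires one prior for all noise distributions. The closest work is (Shen, 2026), which keeps a single known signal distribution. It finds minimax rates for a Gaussian noise level under covering number or log-concavity constraints, and leaves non-Gaussian noise open.

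In practice the range of the target is fixed and the data keep coming. The uniform prior then gives the noise away quickly (table 1). This suggests a question that, to our knowledge, has not been asked: *among all priors on targets bounded by $C$, which reveals least about the noise, and how much must it reveal?*

We give one explicit prior that conceals every noise distribution of scale $B$ from $e^{cC/B}$ data points. We also show that there is always a small free lunch. If two finitely supported noise distributions first differ in the $k$th moment, the best advantage that a test can guarantee for every target has order

$$\frac1C\min\left\{1,\frac{\log 2l}{C}\right\}^{k-1}.$$

Within its exponential range, our prior attains this order for all such pairs at once. For a variance difference $\Delta$ and $1\ll\log l\ll C$, the advantage is asymptotically $2\Delta\log l/C^2$. Finally, for bounded noise, NFL can be made to hold uniformly in $l$ exactly when the prior on the noise is discrete.

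Section 2 works through an example and section 3 fixes notation. Section 4 contains the main results, starting with two noise distributions and passing to general families. Section 5 discusses them. The appendix holds the analytic estimates.

## 2 An Example Using Coin Flips

Take the noise of table 1, whose variance is $p$. Under the uniform prior, an output lands outside $[-C,C]$ with probability $p/(2C+1)$. Counting such outputs determines $p$ once $l\gg C$.

Softening the edges of the prior helps only up to a point. Write $\langle\cdot\rangle$ for expectation. If the target values $f_i$ are independent, then

$$\frac1l\sum_{i=1}^l\left(y_i^2-\langle f_i^2\rangle\right)$$

is an unbiased estimate of $p$ with variance at most $(C+1)^4/l$. This explains the first two rows of the table.

Dependence changes the picture. Suppose $p$ is known to be $0$ or $1$. Draw $J$ uniformly from $\{0,\ldots,C\}$, once, and make each target value a sum of $J$ fresh $\pm1$ coin flips. Each output is then a sum of $J+p$ flips, and even an infinite data set reveals only this number. Unless the number is $0$ or $C+1$, both values of $p$ explain it equally well. The two laws of the data are therefore within $1/(C+1)$ in total variation, for every $l$. A ladder of this kind, with Gaussian rungs, appears in (Shen, 2026).

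The ladder has two defects. It is tailored to two hypotheses: if $p=1/2$, outputs of both parities soon appear. It is also not optimal, since for $l=1$ the least distance is $1/(C+1)^2$ (lemma 6.1). We will remove both defects.

## 3 Problem Set Up

We use the integer scaling of (Magdon-Ismail, 2000). Let $C\ge1$ be an integer and $I_C=\{-C,\ldots,C\}$. The data are $y_i=f_i+n_i$ for $i=1,\ldots,l$, where $f=(f_1,\ldots,f_l)\in I_C^l$ lists the target values at distinct inputs. The $n_i$ are i.i.d. with distribution $P$ on $\mathbf Z$.

The target has a prior $\pi$ on $I_C^l$. Independently of it, $P$ has a prior $g$. Given $P$, the law of the data is

$$\pi P:=\pi*P^{\otimes l}.$$

We write $d$ for total variation distance, $\delta_a$ for a point mass, and $\hat P(z)=\sum_jP(j)z^j$. Logarithms are natural.

**Definition 3.1** *The least expected update of $g$, and the free lunch for a pair $P,Q$, are*

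$$U_{C,l}(g)=\inf_\pi\big\langle d\big(g(\cdot\mid y),g\big)\big\rangle,\qquad \Lambda_{C,l}(P,Q)=\min_\pi d(\pi P,\pi Q).$$

The expected update equals the distance between the joint law of $(P,y)$ and the product of its marginals. By convexity, it is at most the supremum of $d(\pi P,\pi Q)$ over $P,Q$ in any set that carries $g$. If $g$ is uniform on $\{P,Q\}$, then $U_{C,l}=\Lambda_{C,l}/2$.

Suppose that a statistic $S$ maps all possible data sets into an interval of length $D$. Averaging over $f$ gives

$$\Lambda_{C,l}(P,Q)\ge\frac1D\min_{f\in I_C^l}\Big(\langle S(f+n)\rangle_Q-\langle S(f+n)\rangle_P\Big).\tag{1}$$

By the minimax theorem, the best $S$ gives equality. Thus $\Lambda$ is the advantage that a test can guarantee whatever the target.

Thresholding the outputs can only reduce distances, so our upper bounds also hold for thresholded noise. The lower bounds concern plain additive noise.

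## 4 The Free Lunch for Noise Prediction

### 4.1 Two Noise Distributions

**Theorem 4.1** *Let $P\ne Q$ be finitely supported. Let $[a,b]$ be the smallest interval containing both supports, and let $m=\lfloor 2C/(b-a)\rfloor$. Then $\Lambda_{C,l}(P,Q)\le1/(m+1)$ for all $l$. If $\hat P$ and $\hat Q$ have no common zero in $\mathbf C\setminus\{0\}$, then*

$$\lim_{l\to\infty}\Lambda_{C,l}(P,Q)=\frac1{m+1}.$$

PROOF: The distributions $\alpha_j=\delta_{-C-ma}*P^{*(m-j)}*Q^{*j}$, for $0\le j\le m$, live on $I_C$ and satisfy $\alpha_j*Q=\alpha_{j+1}*P$. Let $\pi$ be the average of the $\alpha_j^{\otimes l}$. The mixtures $\pi P$ and $\pi Q$ share $m$ of their $m+1$ components, which gives the upper bound.

For the limit, take optimal priors along a subsequence attaining $\liminf_l\Lambda_{C,l}$. By compactness, we may assume that the empirical distribution of $f$ converges in law to a random distribution $\alpha$ on $I_C$. Given $f$, each empirical frequency of $y$ has variance at most $1/l$. So the empirical distribution of $y$ converges in law to $\alpha*P$ or $\alpha*Q$, according to the noise. Total variation is lower semicontinuous, hence

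$$\liminf_l\Lambda_{C,l}\ge d\big(\mathrm{law}(\alpha*P),\mathrm{law}(\alpha*Q)\big).\tag{2}$$

For a distribution $\gamma$, let $H(\gamma)$ be the largest $j$ for which there are distributions $\beta_1,\ldots,\beta_j$ on $I_C$ with

$$\beta_i*Q=\beta_{i+1}*P\quad(i<j),\qquad\beta_j*Q=\gamma.$$

Put $H(\gamma)=0$ if there are none. Such a chain satisfies $\hat\beta_1\hat Q^{j-1}=\hat\beta_j\hat P^{j-1}$. By coprimality, $\hat\beta_1=R\hat P^{j-1}$ and $\hat\beta_j=R\hat Q^{j-1}$ for a nonzero Laurent polynomial $R$. Comparing the highest and lowest powers gives $(j-1)(b-a)\le2C$. Thus $0\le H\le m+1$. The sets $\{H\ge j\}$ are closed, so $H$ is measurable.

Since $\beta_j*Q=\alpha*Q$ forces $\beta_j=\alpha$, we have $H(\alpha*Q)=H(\alpha*P)+1$. The means of $H$ under the two laws in (2) differ by $1$, so their distance is at least $1/(m+1)$. ■

### 4.2 Extension to All Noise Distributions at Once

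For $B\ge1$, let $\mathcal N_B$ be the set of distributions on $\mathbf Z$ with $\langle e^{|n|/B}\rangle\le e$. It contains every distribution supported in $[-B,B]$.

Adding noise translates the cumulants of the distribution of target values. We would therefore like to draw those cumulants from a flat prior. The difficulty is that arbitrary cumulants do not belong to a positive measure on $I_C$. We add a wide Gaussian component and cut off in both frequency and space. Making a signed measure positive by convolution is an old idea (Ruzsa & Székely, 1988). Here it must be done within a prescribed range, with exponentially small error.

#### 4.2.1 A Prior That Is Flat in the Cumulants

Below, $K$ denotes an absolute constant and $K_k$ a constant depending only on $k$. Both may change from line to line. Fix a large absolute constant $L_0\ge800$, and set

$$L=L_0\log2l,\qquad r=\frac L{4C},\qquad c=\frac1{16L_0}.$$

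Assume $\log 2l\le cC$, so that $r\le1/64$. Fix a smooth even function $\chi:\mathbf R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let

$$\mathcal H=\Big\{h(z)=\sum_{j\ge1}h_jz^j:\ h_j\in\mathbf R,\ |h_j|\le10^{-3}8^{-j}\Big\},\qquad\Phi_h(z)=\frac{z^2}2+h(z).$$

For $u$ analytic on $|z|<4$, define

$$G_{h,u}(x)=\frac1{2\pi}\int\chi(t)\,u(it)\,e^{L\Phi_h(it)-itx}\,dt,\qquad G_h=G_{h,1}.$$

The function $G_h$ is real. The next lemma is proved in section 6.1.

**Lemma 4.2** *If $L_0$ is large enough, the following hold for all $h\in\mathcal H$.*

*(i) $G_h(x)>0$ for $|x|\le L/4$.*

*(ii) If $|u|\le1$ on $|z|<4$, then $|G_{h,u}(x)|\le Ke^{-L/400}/(1+x^2)$ for $|x|\ge L/8$.*

Let $E_h(x)=(1-\chi(8x/L))G_h(x)$, and define sequences on $\mathbf Z$ by

$$\gamma_h(j)=rG_h(rj),\qquad\varepsilon_h(j)=rE_h(rj).$$

Since $2r<\pi$, Fourier inversion gives

$$\sum_j\gamma_h(j)e^{isj}=\chi(s/r)\,e^{L\Phi_h(is/r)},\qquad|s|\le\pi.\tag{3}$$

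In particular $\gamma_h$ has total mass $1$. By comparison with an integral,

$$\sum_j\frac r{1+(rj+a)^2}\le\pi+r\le4\qquad\text{for all real }a.\tag{4}$$

Lemma 4.2(ii) now gives $\|\varepsilon_h\|_1\le1/2$ for large $L_0$. By part (i), $\gamma_h-\varepsilon_h$ is nonnegative and supported in $I_C$. Normalize it to a probability distribution $\alpha_h$.

The prior $\pi_{C,l}$ is defined as follows. **Draw the coefficients $h_j$ independently and uniformly from their allowed intervals. Then draw the target values i.i.d. from $\alpha_h$.** The construction uses no information about the noise.

#### 4.2.2 Noise as a Translation

Suppose $B\log2l\le cC$, so that $\rho:=32Br=8BL/C\le1/2$. Let $P,Q\in\mathcal N_B$ have the same moments of all orders less than $k$, where $k\ge1$.

For $|z|\le1/(4B)$, convexity gives $|\langle e^{zn}\rangle_P-1|\le(e-1)/4<1/2$. So $\psi_P(z)=\log\langle e^{zn}\rangle_P$ is analytic and bounded by $1$ there, and its $j$th Taylor coefficient has modulus at most $(4B)^j$. Set

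$$\omega(z)=\frac{\psi_P(rz)-\psi_Q(rz)}L=\sum_{j\ge k}\omega_jz^j.$$

Then

$$\sum_j8^j|\omega_j|\le\frac2L\sum_{j\ge k}\rho^j\le\frac{4\rho^k}L.\tag{5}$$

The right side of (3) vanishes for $|s|\ge2r$, and $2r<1/(4B)$. Comparing Fourier transforms, we obtain the exact identity

$$\gamma_h*P=\gamma_{h+\omega}*Q.\tag{6}$$

It remains to control the truncation.

**Lemma 4.3** *If $h$ and $h+\omega$ belong to $\mathcal H$, then*

$$d(\alpha_h*P,\ \alpha_{h+\omega}*Q)\le K_k\,\rho^ke^{-L/400}.$$

PROOF: The measures $\mu=(\gamma_h-\varepsilon_h)*P$ and $\mu'=(\gamma_{h+\omega}-\varepsilon_{h+\omega})*Q$ are nonnegative with mass at least $1/2$. Their normalizations are therefore at distance at most $2\|\mu-\mu'\|_1$. By (6),

$$\mu-\mu'=(\varepsilon_{h+\omega}-\varepsilon_h)*Q+\varepsilon_h*(Q-P).$$

For the first term, write $G_{h+\omega}-G_h=\int_0^1G_{h+s\omega,\,L\omega}\,ds$. The set $\mathcal H$ is convex, and $|L\omega|\le4\rho^k$ on $|z|<4$ by (5). Lemma 4.2(ii) and (4) give

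$$\|\varepsilon_{h+\omega}-\varepsilon_h\|_1\le K\rho^ke^{-L/400}.$$

For the second term, note that the $m$th derivative of $G_h$ is $G_{h,(-z)^m}$. Lemma 4.2(ii) and the product rule give $|E_h^{(k)}(x)|\le K_ke^{-L/400}/(1+x^2)$ for all $x$. Now

$$(\varepsilon_h*(Q-P))(j)=r\langle E_h(rj-rn)\rangle_Q-r\langle E_h(rj-rn)\rangle_P.$$

Expand about $rj$ by Taylor's formula with integral remainder. The terms of order less than $k$ cancel. Summing the remainders by (4), and using $\langle|n|^k\rangle\le e\,k!B^k$, we get

$$\|\varepsilon_h*(Q-P)\|_1\le K_k(rB)^ke^{-L/400}\le K_k\rho^ke^{-L/400}.$$

■

**Theorem 4.4 (One prior hides all noise)** *There are constants $A_k$, depending only on $k$, with the following property. If $B\log2l\le cC$, and $P,Q\in\mathcal N_B$ have the same moments of all orders less than $k$, then*

$$d(\pi_{C,l}P,\ \pi_{C,l}Q)\le A_k\left(\frac BC\right)^k(\log2l)^{k-1}.$$

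PROOF: Shifting the uniform variable $h_j$ by $\omega_j$ changes its law by at most $500\cdot8^j|\omega_j|$ in total variation. By (5), we can couple two draws $h,h'$, coefficient by coefficient, so that $h'=h+\omega$ except with probability $2000\rho^k/L$. Lemma 4.3, applied to each of the $l$ outputs, gives

$$d(\pi_{C,l}P,\pi_{C,l}Q)\le\frac{2000\rho^k}L+K_k\,l\,\rho^ke^{-L/400}.$$

Since $l\le e^{L/800}$, we have $le^{-L/400}\le800/L$. Finally, $\rho^k/L=(8B/C)^kL^{k-1}$. ■

Taking $k=1$ gives an NFL theorem for fixed $C$.

**Corollary 4.5** *Let $g$ be any prior on $\mathcal N_B$, and let $2l\le e^{cC/B}$. Under $\pi_{C,l}$, the expected distance between $g(\cdot\mid y)$ and $g$ is at most $A_1B/C$.*

Only the ratio $B/C$ matters, so the bound is unaffected by refining the output grid.

### 4.3 The Size of the Free Lunch

The lower bound uses the empirical Laplace transform, which Matias (2002) used for Gaussian noise.

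**Theorem 4.6** *Let $P$ and $Q$ be finitely supported and first differ in the $k$th moment. For all $C,l\ge1$,*

$$\Lambda_{C,l}(P,Q)\asymp\frac1C\min\left\{1,\frac{\log2l}C\right\}^{k-1},$$

*where the implied positive constants depend only on $P$ and $Q$.*

PROOF: Let both supports lie in $I_B$. The upper bound follows from theorem 4.4 when $B\log2l\le cC$. Otherwise it follows from theorem 4.1, which gives $\Lambda_{C,l}\le B/C$.

For the lower bound, assume by symmetry that $\Delta=\langle n^k\rangle_Q-\langle n^k\rangle_P>0$. We will choose a large $l_0$ and a small $t_0\le1/B$, depending only on $P,Q$. Taking $S(y)=y_1^k$ in (1) gives $\Lambda_{C,l}\ge\Delta/(2(C+B)^k)$, which suffices for $l<l_0$.

For $l\ge l_0$, take

$$S(y)=\log\sum_{i=1}^le^{ty_i},\qquad t=\min\left\{t_0,\frac{\log l}{4C+2B}\right\}.$$

Its range has length $2t(C+B)$. Fix $f$, and change the laws of $n_1,\ldots,n_l$ from $P$ to $Q$ one at a time. With the other noise values fixed, $S$ is a constant plus $b_w(tn_i)$, where

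$$b_w(s)=\log\big(1+w(e^s-1)\big),\qquad w=\frac{e^{tf_i}}{e^{tf_i}+\sum_{j\ne i}e^{ty_j}}.$$

Our choice of $t$ gives

$$e^{-1}\frac{e^{tf_i}}{\sum_je^{tf_j}}\le w\le\frac{e^{t(2C+B)}}l\le l^{-1/2}.\tag{7}$$

For $w\le1/20$, the function $b_w$ is analytic on the complex disc $|s|\le2$ and equals $w(e^s-1)+O(w^2)$ there. Cauchy's estimate gives $b_w^{(k)}(s)=w(1+O(t+w))$ for $|s|\le tB$. The lower moments agree, so Taylor's formula gives

$$\langle b_w(tn)\rangle_Q-\langle b_w(tn)\rangle_P=\frac{wt^k}{k!}\big(\Delta+O(t+w)\big)\ge\frac{\Delta wt^k}{2\,k!}$$

for suitable $t_0$ and $l_0$. Sum over $i$, using the first inequality in (7). The mean of $S$ increases by at least $\Delta t^k/(2e\,k!)$ for every $f$. By (1),

$$\Lambda_{C,l}\ge\frac{\Delta\,t^{k-1}}{4e\,k!\,(C+B)}.$$

■

For the noise variance we can find the constant. Let $T_l$ be the mean time for standard $l$-dimensional Brownian motion, started at the origin, to leave $[-1,1]^l$. Then $T_1=1$ and $T_l\sim1/(2\log l)$ (lemma 6.2).

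**Theorem 4.7** *Fix $P,Q\in\mathcal N_B$ with equal means and with variances that differ by $\Delta>0$. As $\log(2l)/C\to0$, with $l$ fixed or growing,*

$$\Lambda_{C,l}(P,Q)=(1+o(1))\frac\Delta{C^2T_l}.$$

PROOF: We spend a small part of the range on hiding all cumulants beyond the second. What remains is a random walk problem.

Let $Q$ have the larger variance, and let $W$ be the centered distribution of variance $\Delta$ from lemma 6.2. The mean of $(n,n^2)$ under $P$ lies in the convex hull of its values. So some distribution $R$, supported in a finite interval $I_b$, has the same first two moments as $P$. Then $R*W$ has the same first two moments as $Q$. All four distributions lie in some $\mathcal N_{B'}$.

Fix $0<\epsilon<1$, and let $C'=\lfloor\epsilon C\rfloor$ and $\pi'=\pi_{C',l}$. By theorem 4.4 with $k=3$,

$$\eta:=d(\pi'P,\pi'R)+d(\pi'Q,\pi'(R*W))=O\left(\frac{\log^22l}{C'^3}\right)=o\left(\frac1{C^2T_l}\right).$$

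For any prior $\pi$, put $\pi''=\pi*\pi'*R^{\otimes l}$. Convolution does not increase distances, so

$$\big|\,d\big((\pi*\pi')P,(\pi*\pi')Q\big)-d(\pi'',\pi''W)\,\big|\le\eta.$$

For the same reason, the first distance here is at most $d(\pi P,\pi Q)$, and the second is at most $d(\pi,\pi W)$. Choosing $\pi$ optimally for each of these in turn gives

$$\Lambda_{C+C'+b,\,l}(\delta_0,W)-\eta\ \le\ \Lambda_{C,l}(P,Q)\ \le\ \Lambda_{C-C',\,l}(\delta_0,W)+\eta.$$

Apply lemma 6.2 to both sides and let $\epsilon\to0$. ■

### 4.4 When the Noise Can No Longer Be Hidden

Two bounded noise distributions can be hidden forever. A continuum cannot, and the exponential range in corollary 4.5 is the right one.

**Theorem 4.8** *Let $g$ be a prior on the distributions supported in $I_B$.*

*(i) Suppose $g$ has a bounded density with respect to Lebesgue measure on a convex set of positive dimension. There is $A=A(g)$ such that, for all $C\ge1$ and $l\ge2$,*

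$$U_{C,l}(g)\ge1-l^{-1/2}-\frac{AC}{\log l}.$$

*(ii) For every $g$, the limit $\lim_{C\to\infty}\sup_lU_{C,l}(g)$ exists and equals the mass of the non-atomic part of $g$.*

PROOF: No target can remove a zero of $\hat P$, and we test for such a zero. Let $N=2(C+B)$, and set

$$M_y(z)=\frac1l\sum_iz^{y_i+C+B},\qquad m_y(z)=\frac{|M_y(z)|}{(1+|z|^2)^{N/2}}\le1.$$

Let $\mathcal S$ be a set of noise distributions with a measurable choice of a zero $\zeta=\zeta(P)\in\mathbf C\setminus\{0\}$ of $\hat P$. Given $f$ and $P\in\mathcal S$, the terms of $M_y(\zeta)$ are independent with mean zero, so $\langle m_y(\zeta)^2\rangle\le1/l$.

The event $\{P\in\mathcal S,\ m_y(\zeta)\le l^{-1/4}\}$ thus has probability at least $g(\mathcal S)-l^{-1/2}$ under the joint law. Comparing with the product of the marginals,

$$U_{C,l}(g)\ge g(\mathcal S)-l^{-1/2}-\sup_y\,g\{P\in\mathcal S:m_y(\zeta)\le l^{-1/4}\}.\tag{8}$$

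Write $[z,w]=|z-w|/\sqrt{(1+|z|^2)(1+|w|^2)}\le1$ for the chordal distance on the Riemann sphere. Let $w_1,\ldots,w_N$ be the zeros of $M_y$, placing the missing ones at infinity. Then $m_y(z)$ is a constant times $\prod_j[z,w_j]$. Since $m_y(1)=2^{-N/2}$,

$$m_y(z)\ge\prod_{j=1}^N\frac{[z,w_j]}{\sqrt2}.\tag{9}$$

(i) Divide the polynomials $z^B\hat P(z)$, for $P$ in the convex set, by their greatest common divisor. Call the quotients $q_P$, and let $s$ be their largest degree. Distinct distributions are not proportional, so $s\ge1$.

The function $v_P(w)=|q_P(w)|/(1+|w|^2)^{s/2}$ is Lipschitz on the sphere, uniformly in $P$. For each $w$, including $\infty$, it is the modulus of an affine function of $P$ that is not identically zero. By compactness, $\inf_w\sup_Pv_P(w)>0$. Hence $\{P:v_P(w)\le\epsilon\}$ lies in a slab of width $O(\epsilon)$, and has $g$-measure $O(\epsilon)$, uniformly in $w$.

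Taking $w=0$ and $w=\infty$ shows that $q_P$ almost surely has a finite nonzero zero. Let $\zeta$ be the first in lexicographic order, so that $g(\mathcal S)=1$. Since $v_P(w)=O([\zeta,w])$, we have $g\{[\zeta,w]\le\epsilon\}=O(\epsilon)$. Therefore

$$V=\sup_w\big\langle\log(\sqrt2/[\zeta,w])\big\rangle_g<\infty.$$

By (9), $\langle\log(1/m_y(\zeta))\rangle_g\le NV$ for every fixed $y$. Markov's inequality bounds the last term of (8) by $4NV/\log l$, which proves (i).

(ii) Let $a$ be the non-atomic mass. Let $Z$ be the set of nonzero points that are zeros of $\hat P$ with positive probability. It is countable, because each $\hat P$ has at most $2B$ nonzero zeros.

Let $\mathcal S$ consist of the $P$ that have a nonzero zero outside $Z$, and let $\zeta$ be the first such zero. The complement of $\mathcal S$ is countable and contains all atoms of $g$, so $g(\mathcal S)=a$. The law of $\zeta$ on $\mathcal S$ has no atoms. By (9), the last term of (8) is at most

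$$N\sup_w\,g\{P\in\mathcal S:[\zeta,w]\le\sqrt2\,l^{-1/(4N)}\}.$$

This tends to $0$ as $l\to\infty$, by compactness of the sphere. Thus $\sup_lU_{C,l}(g)\ge a$ for every $C$.

Conversely, let $m=\lfloor C/B\rfloor$. Draw $P_1,\ldots,P_m$ independently from $g$, and draw the target values i.i.d. from $P_1*\cdots*P_m$. If $P_0$ is the true noise distribution, the law of the data depends only on the empirical measure $g_m$ of $P_0,\ldots,P_m$.

Given $g_m$, the law of $P_0$ is $g_m$. The posterior is therefore the conditional mean of $g_m$ given $y$, and convexity gives $U_{C,l}(g)\le\langle d(g_m,g)\rangle$ for all $l$. By the law of large numbers,

$$d(g_m,g)=1-\sum_{\text{atoms }P\text{ of }g}\min\{g_m(\{P\}),g(\{P\})\}\longrightarrow a$$

almost surely, and hence in mean. ■

## 5 Discussion

Under the uniform prior, the individual target values are unknown, but their histogram is known almost exactly once $l$ is large. That is a strong assumption, and it is what exposes the noise. A prior that is uninformative about the noise must keep the histogram uncertain in the directions in which convolution moves it. Cumulants are the coordinates in which those movements are translations.

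The results also measure what a bound on the target is worth by itself. For bounded noise it always buys a positive advantage, but never more than order $1/C$. For the variance, when $1\ll\log l\ll C$, one must square the size of the data set to double the advantage. Any better guarantee has to rest on a further assumption about the target.

Two matters remain open. We have not found the sharp constant for $k\ge3$. Also, our lower bounds can fail for thresholded noise: a thresholded coin flip leaves the uniform distribution on $I_C$ unchanged. It would be useful to know which families of noise distributions a threshold can hide in this way.

## 6 Appendix

### 6.1 Proof of Lemma 4.2

We use the saddlepoint method (Daniels, 1954). On $|z|\le4$ we have $|h|\le10^{-3}$. By Cauchy's estimates, $|h'|,|h''|,|h'''|\le10^{-3}$ on $|z|\le2$.

Put $\xi=x/L$ and $F(z)=\Phi_h(z)-\xi z$, and suppose $|u|\le1$. Let $\theta$ be real with $|\theta|\le0.26$, and assume that $\theta\xi\ge0$ or $|\xi|\le1/4$. In the integral defining $G_{h,u}$, move the segment from $-i$ to $i$, on which $\chi=1$, to the line $\mathrm{Re}\,z=\theta$. On the two horizontal segments $z=v\pm i$,

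$$\mathrm{Re}\,F\le\frac{v^2-1}2+10^{-3}-v\xi\le-\frac13.$$

The same bound holds at $z=it$ for $1\le|t|\le2$. These pieces have total length less than $2\pi$, so

$$\left|G_{h,u}(x)-\frac1{2\pi}\int_{-1}^1u(\theta+it)e^{LF(\theta+it)}dt\right|\le e^{-L/3}.\tag{10}$$

Since $F'(\theta)$ is real and $\mathrm{Re}\,F''\ge0.999$, Taylor's formula gives

$$\mathrm{Re}\,F(\theta+it)\le F(\theta)-t^2/3,\qquad|t|\le1.\tag{11}$$

(i) Let $|\xi|\le1/4$ and $u=1$. By the intermediate value theorem, $F'(\theta)=0$ for some $\theta$ with $|\theta-\xi|\le10^{-3}$. At this point,

$$F(\theta)\ge-\xi^2/2-10^{-3}>-1/30.$$

With $t=s/\sqrt L$,

$$L\big(F(\theta+it)-F(\theta)\big)=-\tfrac12F''(\theta)s^2+O(|s|^3/\sqrt L).$$

Both the left side and the quadratic term have real part at most $-s^2/3$. Their exponentials therefore differ by $O(|s|^3e^{-s^2/3}/\sqrt L)$. The integral in (10) equals

$$e^{LF(\theta)}L^{-1/2}\left(\sqrt{2\pi/F''(\theta)}+O(L^{-1/2})\right),$$

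uniformly in $h$ and $x$. For large $L$, this gives $G_h(x)\ge\frac1{2\pi}L^{-1/2}e^{-L/30}-e^{-L/3}>0$.

(ii) Let $|\xi|\ge1/8$ and $\theta=\mathrm{sign}(\xi)/8$. Then

$$F(\theta)\le\frac1{128}+10^{-3}-\frac1{64}<-\frac1{150}.$$

By (10) and (11), $|G_{h,u}(x)|\le2e^{-L/150}$.

Taylor's formula at $0$ also gives $\mathrm{Re}\,\Phi_h(it)\le0$ for $|t|\le2$. The derivatives of $u$ and $\Phi_h$ up to order four are bounded there by absolute constants. Four integrations by parts in the original integral give $|G_{h,u}(x)|\le KL^4/x^4$.

The geometric mean of the two bounds is at most $KL^2e^{-L/300}/x^2$. Since $|x|\ge L/8\ge1$, the claim follows. ■

### 6.2 Exit Times

Let $W\ne\delta_0$ be finitely supported. Let $X_t$ be the random walk on $\mathbf Z^l$ with step distribution $W^{\otimes l}$, and let $\tau$ be the first time it is outside $I_C^l$. Subscripts indicate its starting point. The least informative prior for $\delta_0$ against $W$ is the normalized Green function of this walk.

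**Lemma 6.1** $\Lambda_{C,l}(\delta_0,W)=1/\max_x\langle\tau\rangle_x$.

PROOF: Let $S(x)=\langle\tau\rangle_x$, which is finite and vanishes outside the cube. Conditioning on the first step gives $S(f)-\langle S(f+n)\rangle_W=1$ for $f\in I_C^l$. Applying (1) to $-S$ gives the lower bound.

For the upper bound, start at a maximizing $x$ and let

$$\pi(f)=\frac1{S(x)}\sum_{t\ge0}\mathrm{Pr}_x[X_t=f,\ t<\tau].$$

The sum telescopes to give $\pi W-\pi=(\mathrm{law}(X_\tau)-\delta_x)/S(x)$. Hence $d(\pi,\pi W)=1/S(x)$. ■

**Lemma 6.2** *Given $\Delta>0$, fix an integer $q\ge2\Delta$. Let $W_0$ give mass $\Delta/(2q)$ to each of $\pm1$ and the rest to $0$, and let $W=W_0^{*q}$. As $\log(2l)/C\to0$,*

$$\Lambda_{C,l}(\delta_0,W)=(1+o(1))\frac\Delta{C^2T_l}.$$

*Moreover $T_l\sim1/(2\log l)$ as $l\to\infty$.*

PROOF: Consider nonnegative finitely supported sequences that are symmetric and nonincreasing in $|x|$. They are nonnegative combinations of indicators of centered intervals, so they are closed under convolution and under restriction to $I_C$. By induction, the probability that one coordinate stays in $I_C$ up to time $t$ is largest when it starts at $0$.

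The coordinates are independent, so the maximum in lemma 6.1 is at the origin. The Markov property also gives

$$\mathrm{Pr}_0[\tau>jt]\le\mathrm{Pr}_0[\tau>t]^j.\tag{12}$$

We must show that $\langle\tau\rangle_0\sim C^2T_l/\Delta$. Passing to subsequences, we may assume that $l$ is fixed or that $l\to\infty$.

For fixed $l$, Donsker's theorem shows that $\Delta\tau/C^2$ converges in law to the Brownian exit time. By (12), the means converge as well.

For $l\to\infty$, put $t_*=C^2/(2\Delta\log l)$, and let $t=\lceil at_*\rceil$ with $a>0$ fixed. Then $C^2/t\to\infty$ and $C/t\to0$. Under these conditions, a sum $\Sigma_t$ of $t$ bounded, centered i.i.d. variables of variance $\Delta$ satisfies

$$\log\mathrm{Pr}[\Sigma_t>C]\sim-\frac{C^2}{2\Delta t}$$

by the moderate deviation theorem (Dembo & Zeitouni, 1998, theorem 3.7.1).

By Lévy's inequality, the probability that one coordinate has left $I_C$ by time $t$ lies between $\mathrm{Pr}[\Sigma_t>C]$ and four times this. It is therefore $l^{-1/a+o(1)}$. So $\mathrm{Pr}_0[\tau\le t]$ tends to $0$ for $a<1$ and to $1$ for $a>1$. Thus $\tau/t_*\to1$ in probability, and in mean by (12). The same argument with Gaussian tails gives $T_l\sim1/(2\log l)$, which completes the proof. ■

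## References

Butucea, C., & Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, *11*(2), 309–340.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics*, *25*(4), 631–650.

Dembo, A., & Zeitouni, O. (1998). *Large deviations techniques and applications* (2nd ed.). Springer.

Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. In *Advances in neural information processing systems* (Vol. 37).

Magdon-Ismail, M. (2000). No free lunch for noise prediction. *Neural Computation*, *12*(3), 547–564.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics*, *6*, 271–292.

Ruzsa, I. Z., & Székely, G. J. (1988). *Algebraic probability theory.* Wiley.

Shen, Z. (2026). A statistical theory for blind denoising: Minimax estimation of the noise level from a single sample. arXiv:2609.33008.

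Wolpert, D. H. (1996). The lack of a priori distinctions between learning algorithms. *Neural Computation*, *8*(7), 1341–1390.
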